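# The Price of an I.I.D. Data Split in Federated Learning with Balanced Global and Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a dataset dealt to the users at random is normally treated as the easy case. We ask how easy it is when the model dimension is unrestricted. Suppose that $N$ users hold $n$ samples each, that the losses are convex, $\rho$-Lipschitz and smooth, and that each of $K$ aggregations follows $\tau$ local steps with learning rate $\eta$. The gradient divergence can then be as large as for an adversarial split. We prove that the random split nevertheless helps, but that it helps less as $K$ grows, because the global model memorizes which user holds which sample. For linear models and long local training, the worst-case training gap, averaged over the rounds, has the order of the centralized rate plus
$$\frac{\eta\tau\rho^2}{n}\min\Big\{1+\sqrt{K/N},\ \sqrt n\Big\}.$$
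For shorter local training we determine the gap up to a squared logarithm. For general convex losses our bounds are tight when $K\le N$ or $K\ge nN$. We also obtain a closed-form choice of $\tau$ and $K$ under delay and energy budgets. When computation is free and the smoothness constant is large, the best gap decays first as $K^{-1/2}$, then as $K^{-1/4}$, and then as $K^{-1/2}$ again.

## I. Introduction

Wireless devices can train a common model without sending their data to a base station (BS). In FedAvg [2], each user takes several gradient steps on its own data, and the BS averages the results. Both operations cost time and energy, so their numbers have to be balanced [1], [3]. Yan, Li, Zhang and He [1] study this balance for convex, Lipschitz and smooth losses. They argue that i.i.d. data, obtained by assigning samples to users at random, make both the gradient divergence and the *federated learning gap* small. They also cap the number of local steps to keep the local models from overfitting. Neither effect is quantified in terms of the amount of data.

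The relevant convergence results fall into two categories. Let $\beta$ be the smoothness constant, $R$ the initial distance to a minimizer, and $T=K\tau$. The first category assumes a bound $\delta$ on the gradient divergence at every point [1], [3], [4], [5]. The best rate that we know of, with a tuned learning rate, is [4], [5]
$$\frac{\beta R^2}{T}+\min\Big\{\frac{(\beta\delta^2R^4)^{1/3}}{K^{2/3}},\ \frac{\delta R}{\sqrt K}\Big\}.$$
The second category bounds the divergence only at a minimizer [6], [7]. Its rates contain a term $\beta R^2/K$ that local training cannot reduce under that assumption [8]. The term improves if the users' Hessians are also close [5].

However, a random split does not make the users' gradients or Hessians close at every point. Dimension-free uniform convergence of gradients is known to fail [9], and Section V gives a linear model for which both dissimilarities have the largest possible order. For large $\beta$, the results above then give only $\rho R/\sqrt K$, as they do for an adversarial split. Other work on random data concerns one-shot averaging under strong convexity [10] or the difference between test and training loss [11]. To our knowledge, the FL gap of a random split has not been determined. Our contributions are as follows.

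- We show that the distance between FedAvg and centralized training grows only as $\sqrt K$, whatever the dimension and the smoothness constant. For large $\beta$, the resulting loss bounds improve the rate $\rho R/\sqrt K$ by a factor between $n^{1/4}$ and $n^{1/2}$.
- We prove lower bounds that match these for linear models, and for general convex losses when $K\le N$ or $K\ge nN$. The worst-case cost of local training can grow by a factor $\sqrt n$ between these two values of $K$.
- We derive the numbers of local trainings and global aggregations in closed form.

Several tools are borrowed. Amir, Livni and Srebro [12] compare gradient descent with a data-independent trajectory and apply uniform convergence around it. Their distance bound is linear in time. Our exchange argument adapts the stability analysis of [13]. Lemma 1 is a discrete form of the smoothing estimate of Brézis [14]. Lemma 3 adapts the optimistic bounds of [15] and the perceptron covers of [16] to random splits. Asymmetric quadratic losses were used for lower bounds in [17].

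Section II gives the model, and Section III the convergence analysis. Section IV solves the trade-off problem. Section V explains the hard instance, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Global and Local Updates

**Table I. Main notation**

| Notation | Definition |
|---|---|
| $N,\ n,\ D=nN$ | Numbers of users, samples per user, and samples |
| $\tau,\ K,\ T=K\tau$ | Local steps per round, rounds, and total local steps |
| $f_z,\ F_i,\ F$ | Losses of sample $z$, user $i$, and the whole dataset |
| $w_k,\ \hat w_{i,k}$ | Global and uploaded models at aggregation $k$ |
| $\eta,\ \rho,\ \beta$ | Learning rate, Lipschitz constant, and smoothness constant |

There are $N\ge2$ users and $D$ fixed sample losses on $\mathbb R^d$. The split $\pi$ is uniform among all assignments that give each user $n$ samples. With $S_i=\{z:\pi(z)=i\}$, put
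$$F_i=\frac1n\sum_{z\in S_i}f_z,\qquad F=\frac1N\sum_{i=1}^NF_i .\tag{1}$$
The function $F$ does not depend on $\pi$. This model also covers users who sample independently from one distribution, conditionally on the pooled dataset.

In round $k=0,\dots,K-1$, user $i$ computes
$$w_{i,k}^0=w_k,\qquad w_{i,k}^{t+1}=w_{i,k}^t-\eta\nabla F_i(w_{i,k}^t),\tag{2}$$
and uploads $\hat w_{i,k+1}=w_{i,k}^\tau$. The BS sets
$$w_{k+1}=\frac1N\sum_{i=1}^N\hat w_{i,k+1}.\tag{3}$$
The starting point $w_0$ does not depend on $\pi$. For a minimizer $w^*$ of $F$, we measure the FL gap by
$$\epsilon=\frac1K\sum_{k=1}^K\mathbb E F(w_k)-F(w^*).\tag{4}$$
This bounds the expected gap of both the best and the averaged global model.

We write $\mathbb E$ for expectation over $\pi$, and $\bar{\mathbb E}$ when we also average over the user $i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

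### B. Delay and Energy Consumption

One local step has mean delay $t_{tr}$ and uses energy $E_{tr}$. One aggregation has delay $t_{cm}$ and uses energy $E_{cm}$. The budgets are $t_{tot}$ and $E_{tot}$.

### C. Problem Formulation

We want to minimize the worst-case value of $\epsilon$ over integers $\tau\ge2$ and $K\ge1$, subject to
$$K(t_{tr}\tau+t_{cm})\le t_{tot},\qquad K(E_{tr}\tau+E_{cm})\le E_{tot}.\tag{5}$$
The excluded case $\tau=1$ is centralized gradient descent.

## III. Convergence Analysis of FL

**Assumption 1.** Each $f_z$ is convex, $\rho$-Lipschitz and $\beta$-smooth. The function $F$ has a minimizer with $\|w_0-w^*\|\le R$. Moreover, $\tau\ge2$ and $1/\tau\le\eta\beta\le1$.

The choice $\eta=1/\beta$ is always allowed. When $\eta\beta\tau$ is small, a round is close to one centralized step and is covered by [6], [7]. Assumption 1 is in force throughout. The next assumption is used only where stated.

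**Assumption 2 (linear model).** Each loss has the form $f_z(w)=h_z(\langle a_z,w\rangle)$, where $\|a_z\|\le1$ and $h_z$ is convex, $\rho$-Lipschitz and $\beta$-smooth.

Examples are logistic regression, Huber regression and support vector machines with a smoothed hinge loss. We use the abbreviations
$$\begin{gathered}s=\eta\tau,\qquad b=\beta s,\qquad \zeta=\rho/\sqrt n,\qquad \kappa=\min\{K/N,\ n\},\\ \epsilon_0=\min\Big\{\rho R,\ \frac{R^2}{sK}\Big\},\qquad \Gamma(x)=1+\min\Big\{\frac{bx}{n},\ \sqrt x\Big\}.\end{gathered}\tag{6}$$
The term $\epsilon_0$ is the usual rate of centralized training.

We first bound the speed of gradient descent by comparison with arbitrary reference points.

**Lemma 1.** *Let $H$ be convex and $\beta$-smooth, and let $x^{t+1}=x^t-\eta p^t$ with $p^t=\nabla H(x^t)$. For any points $v^l$, put $q^l=\nabla H(v^l)$ and $c^l=\langle p^l-q^l,x^l-v^l\rangle$. Then, for $t\ge1$,*
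$$\|p^t\|^2\le\sum_{l=0}^{t-1}\frac{2(t-l)}{t(t+1)}\|q^l\|^2+\frac4{\eta t^2}\sum_{l=0}^{t-1}c^l.\tag{7}$$

*Proof:* See Appendix A. ∎

Let $v_k$ be the result of $k\tau$ centralized gradient steps on $F$ from $w_0$. Put $r_k^2=\bar{\mathbb E}\|\hat w_{i,k}-w_k\|^2$.

**Theorem 1.** *For every $K\ge1$,*
$$\mathbb E\|w_K-v_K\|^2+\frac12\sum_{k=1}^Kr_k^2\le19Ks^2\zeta^2+6s\zeta R.\tag{8}$$

*Proof:* See Appendix B. ∎

Adding up the gradient errors would give a distance of $Ks\zeta$. The leading term in Theorem 1 gives $\sqrt K\,s\zeta$, although the same split is used in every round.

Next, define the nonnegative functions
$$\varphi_z(w)=f_z(w)-f_z(w^*)-\langle\nabla f_z(w^*),w-w^*\rangle,\qquad B_i=\frac1n\sum_{z\in S_i}\varphi_z.\tag{9}$$
The average of the $B_i$ is $F-F(w^*)$. The next lemma says that uploaded models fit their owners' samples well.

**Lemma 2.** *With $O_k=\bar{\mathbb E}B_i(\hat w_{i,k})$,*
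$$\frac1K\sum_{k=1}^KO_k\lesssim\epsilon_1:=\frac{R^2}{sK}+s\zeta^2.\tag{10}$$

*Proof:* See Appendix B. ∎

It remains to control how these models perform on the other users' samples.

**Theorem 2.** *For general convex losses,*
$$\epsilon\lesssim\epsilon_0+s\zeta^2\,\Gamma\big(\min\{(K/N)^2,\ n\}\big).\tag{11}$$

*Proof:* See Appendix C. ∎

In particular, $\epsilon\lesssim R^2/(\eta T)+\beta\eta^2\tau^2\rho^2/n$ for every $K$, with no assumption on the divergence.

**Theorem 3.** *Under Assumption 2,*
$$\epsilon\lesssim\epsilon_0+s\zeta^2\Big(1+\min\Big\{\frac{b\kappa}{n}\log^2D,\ \sqrt\kappa\Big\}\Big).\tag{12}$$

*Proof:* See Appendix D. ∎

**Theorem 4.** *For all parameters allowed by Assumption 1, there is a linear model with $d\le D+1$ such that*
$$\epsilon\gtrsim\epsilon_0+s\zeta^2\,\Gamma(\kappa).\tag{13}$$
*There are also losses satisfying Assumption 1 for which the final gap $\mathbb EF(w_K)-F(w^*)$ obeys this lower bound.*

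*Proof:* See Appendix E. ∎

Thus, with $\tau$ fixed, the gap need not vanish as $T$ grows, even for i.i.d. data. This contradicts the bound stated in [1, Theorem 3]. We use no result of [1].

Let $\epsilon_{\rm cvx}$ be the supremum of $\epsilon$ over all dimensions and instances satisfying Assumption 1. Let $\epsilon_{\rm lin}$ be the supremum over linear models.

**Corollary 1.** *The right side of (13) determines $\epsilon_{\rm lin}$ up to a factor $O(\log^2D)$. It determines*

1. *$\epsilon_{\rm lin}$ up to a constant factor if $b\sqrt\kappa\ge n$;*
2. *both $\epsilon_{\rm lin}$ and $\epsilon_{\rm cvx}$ up to a constant factor if $K\le N$ or $K\ge D$.*

*In particular, if $\eta\beta\tau\ge n$, then for every $K$,*
$$\epsilon_{\rm lin}\asymp\epsilon_0+\frac{\eta\tau\rho^2}{n}\min\Big\{1+\sqrt{K/N},\ \sqrt n\Big\}.$$

*Proof:* Compare (13) with (12), and use (11) for statement 2. ∎

## IV. Optimal Trade-off between Local Trainings and Global Aggregations

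Take $\eta=1/\beta$, so that $b=\tau$. By Corollary 1, we may replace the objective by
$$L(\tau,K)=\frac{\beta R^2}{K\tau}+\frac{\tau\rho^2}{\beta n}\Big(1+\min\Big\{\frac{\tau\kappa}n,\ \sqrt\kappa\Big\}\Big).\tag{14}$$
For linear models this loses at most a factor $O(\log^2D)$, provided that the budgets allow $L\le\rho R$. The value $\rho R$ is already achieved without training.

Define
$$\bar K=\min\Big\{\frac{t_{tot}}{t_{cm}},\frac{E_{tot}}{E_{cm}}\Big\},\qquad \bar T=\min\Big\{\frac{t_{tot}}{t_{tr}},\frac{E_{tot}}{E_{tr}}\Big\},$$
$$\tau_1=\frac{\beta R}{\rho}\sqrt{\frac nK},\qquad \tau_0(K)=\min\Big\{\tau_1,\ \max\Big\{\Big(\frac{n\tau_1^2}{\kappa}\Big)^{1/3},\ \frac{\tau_1}{\kappa^{1/4}}\Big\}\Big\}.\tag{15}$$

**Theorem 5.** *Suppose that $\bar K\ge2$ and $\bar T\ge4$. The pair*
$$K^*=\Big\lfloor\min\Big\{\frac{\bar K}2,\frac{\bar T}4\Big\}\Big\rfloor,\qquad \tau^*=\max\Big\{2,\Big\lfloor\min\Big\{\frac{\bar T}{2K^*},\ \tau_0(K^*)\Big\}\Big\rfloor\Big\}\tag{16}$$
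*satisfies (5) and minimizes $L$ under (5) up to an absolute constant factor.*

*Proof:* See Appendix F. ∎

Hence $\tau_0$ is the cap on local training that a random split requires. It decreases as more aggregations become affordable.

**Corollary 2.** *Fix $K$, put no limit on $T$, and suppose that $\beta R/\rho\ge\sqrt{nK}$. Then $\min_{\tau\ge2}\epsilon_{\rm lin}$ is given by Table II up to constant factors. The first and last rows also hold for $\epsilon_{\rm cvx}$.*

*Proof:* See Appendix F. ∎

**Table II. Optimal local training and FL gap**

| Aggregations | Optimal $\tau$, in units of $\beta R/\rho$ | Optimal gap, in units of $\rho R$ |
|---|---|---|
| $K\le N$ | $n^{1/2}K^{-1/2}$ | $n^{-1/2}K^{-1/2}$ |
| $N\le K\le D$ | $n^{1/2}N^{1/4}K^{-3/4}$ | $n^{-1/2}(NK)^{-1/4}$ |
| $K\ge D$ | $n^{1/4}K^{-1/2}$ | $n^{-1/4}K^{-1/2}$ |

In these units, the bounds of [4]–[7] give $K^{-1/2}$ in all three rows.

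## V. An Illustrative Example

### A. System Setup

We report no simulations, and instead describe the main instance behind Theorem 4. Let $h$ be the Huber function with $h(0)=0$ and
$$h'(u)=\tfrac12\max\{-\rho,\ \min\{\beta u,\ \rho\}\}.\tag{17}$$
Give $\lfloor D/4\rfloor$ samples the label $\sigma_z=1$, equally many the label $-1$, and the rest the label $0$. The model has one shared coordinate $x$, and one private coordinate $y_z$ for each sample with label $0$. For $\lambda\in(0,1]$, put
$$f_z=\begin{cases}-\rho\sigma_zx,&\sigma_z=\pm1,\\ h(\lambda x-y_z),&\sigma_z=0.\end{cases}\tag{18}$$
Assumption 2 holds, since the second case is the function $u\mapsto h(\sqrt2u)$ applied to $(\lambda x-y_z)/\sqrt2$. The linear terms cancel in $F$, and training starts at the minimizer $w_0=0$.

Let $n_i$ be the number of samples with label $0$ at user $i$, and put $\xi_i=\frac1n\sum_{z\in S_i}\sigma_z$. For large $n$, most users have $n_i\approx n/2$ and $|\xi_i|$ of order $n^{-1/2}$.

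### B. Observations

*1) The divergence is large.* Take $\lambda=1$ and $x=0$. Set $y_z=0$ at half of the users and $y_z=-2\rho/\beta$ at the others. In the two groups, the pair $(\partial_xF_i,\partial_x^2F_i)$ equals
$$\Big(-\rho\xi_i,\ \frac{n_i\beta}{2n}\Big)\quad\text{and}\quad\Big(\frac{n_i\rho}{2n}-\rho\xi_i,\ 0\Big),$$
respectively. The gradient and Hessian dissimilarities are therefore of order $\rho$ and $\beta$.

*2) The global model memorizes the split.* The imbalance $\xi_i$ pushes user $i$'s copy of $x$ in a fixed direction, and its private coordinates follow. Aggregation removes the disagreement in $x$. No other user touches those private coordinates, so their changes accumulate. In each round a user recovers a good fit by moving $x$, while no single value of $x$ suits all users.

## VI. Conclusions

A random split gives FedAvg a dimension-free benefit that the gradient divergence does not detect. For linear models with long local training, the cost of local training is proportional to $1/n$ up to $N$ aggregations. It then grows as $\sqrt K$, and is proportional to $1/\sqrt n$ from $D$ aggregations on.

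Three points remain open. For general convex losses with $N\ll K\ll D$, the bounds (11) and (13) need not match. We do not know whether the logarithm in (12) is necessary. Finally, our upper bounds concern the mean gap (4), and not the final model alone.

## Appendix A: Proof of Lemma 1

For convex $\beta$-smooth $H$ and $\eta\le1/\beta$, we have the standard inequality
$$H(x)\ge H(y)+\langle\nabla H(y),x-y\rangle+\tfrac\eta2\|\nabla H(x)-\nabla H(y)\|^2.$$
Adding it to the same inequality with $x$ and $y$ exchanged yields
$$\|x-y-\eta(\nabla H(x)-\nabla H(y))\|^2\le\|x-y\|^2-\eta\langle\nabla H(x)-\nabla H(y),x-y\rangle.\tag{19}$$
So a gradient step is nonexpansive, and $\|p^t\|$ is nonincreasing. The standard inequality at consecutive iterates gives
$$H(x^j)-H(x^{j+1})\ge\tfrac\eta2\big(\|p^j\|^2+\|p^{j+1}\|^2\big).\tag{20}$$

For $l<t$, convexity gives
$$H(x^l)-H(x^t)\le c^l+\langle q^l,x^l-x^t\rangle\le c^l+\frac\eta2\sum_{j=l}^{t-1}\big(\|q^l\|^2+\|p^j\|^2\big).$$
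Comparing this with the sum of (20), we get
$$(t-l)\|p^t\|^2\le(t-l)\|q^l\|^2+2c^l/\eta.$$
Summing over $l$ and using $c^l\ge0$ proves (7). ∎

## Appendix B: Proofs of Theorem 1 and Lemma 2

### 1) One round

Consider any centralized gradient trajectory on $F$ that does not depend on $\pi$. In this part, $v_k$ is its state after $k\tau$ steps. Put
$$\Phi_k=\mathbb E\|w_k-v_k\|^2,\qquad G_k=\|\nabla F(v_k)\|^2.$$
Fix round $k$. Write $v^t$ for the centralized state after $k\tau+t$ steps, and $w^t=w_{i,k}^t$. Define
$$\Delta^t=w^t-v^t,\quad p^t=\nabla F_i(w^t),\quad q^t=\nabla F_i(v^t),\quad e^t=q^t-\nabla F(v^t),$$
$$c^t=\langle p^t-q^t,\Delta^t\rangle\ge0,\qquad C_k=\eta\sum_{t=0}^{\tau-1}\bar{\mathbb E}c^t.$$
For every split, $e^t$ averages to zero over the users. Since $v^t$ is deterministic, the variance formula for sampling without replacement gives $\bar{\mathbb E}\|e^t\|^2\le\zeta^2$.

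By (19), $\|\Delta^{t+1}+\eta e^t\|^2\le\|\Delta^t\|^2-\eta c^t$. Also $\bar{\mathbb E}\|\Delta^\tau\|^2=\Phi_{k+1}+r_{k+1}^2$. Hence
$$\Phi_{k+1}+r_{k+1}^2+C_k\le\Phi_k-2\eta\sum_{t=0}^{\tau-1}\bar{\mathbb E}\langle e^t,\Delta^{t+1}\rangle.\tag{21}$$

We now show that the local velocities are close to the common vector $g^t=(v^t-v^{t+\tau})/s$, which satisfies $\|g^t\|^2\le G_k$. Let $1\le t<\tau$. Lemma 1 gives
$$\bar{\mathbb E}\|p^t\|^2\le G_k+\zeta^2+4C_k/(\eta t)^2.$$
Convexity at $w^t$ and at $v^t$ gives
$$\langle p^t,v^{t+\tau}-v^t\rangle\le F_i(v^{t+\tau})-F_i(v^t)+c^t.$$
By (20), $F(v^t)-F(v^{t+\tau})\ge sG_{k+2}$. Therefore $\bar{\mathbb E}\langle p^t,g^t\rangle\ge G_{k+2}-\bar{\mathbb E}c^t/s$, and
$$\nu_t^2:=\bar{\mathbb E}\|p^t-g^t\|^2\le2(G_k-G_{k+2})+\zeta^2+\frac{2\bar{\mathbb E}c^t}{s}+\frac{4C_k}{(\eta t)^2}.$$
The Cauchy–Schwarz inequality and $\eta t\le s$ now give
$$\Lambda_k:=\eta^2\sum_{t=1}^{\tau-1}t\nu_t\le s\sqrt{2s^2(G_k-G_{k+2})+s^2\zeta^2+6C_k}.\tag{22}$$

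Up to a vector that does not depend on the user, $\Delta^{t+1}$ equals
$$(w^\tau-w_{k+1})+\eta\sum_{l=t+1}^{\tau-1}(p^l-g^l).$$
Such a common vector contributes nothing to the last term of (21). That term is thus at most $2s\zeta r_{k+1}+2\zeta\Lambda_k$. Using $2s\zeta r\le r^2/2+2s^2\zeta^2$ and $2s\zeta\sqrt X\le12s^2\zeta^2+X/12$, we obtain
$$\Phi_{k+1}+\tfrac12(r_{k+1}^2+C_k)\le\Phi_k+15s^2\zeta^2+\tfrac16s^2(G_k-G_{k+2}).\tag{23}$$

### 2) Proof of Theorem 1

Start the centralized trajectory at $w_0$. By (19), the sum of $\eta\langle\nabla F(v),v-w^*\rangle$ over all its iterates $v$ is at most $R^2$. Lemma 1 with all reference points equal to $w^*$ gives the first bound below. Convexity and the decrease of $F$ give the second:
$$G_k\le\frac{4R^2}{s^2k^2},\qquad\sum_{k=1}^K\big(F(v_k)-F(w^*)\big)\le\frac{R^2}{s}.\tag{24}$$

For the early rounds we use a cruder estimate. We have $\|\Delta^{t+1}\|\le\|\Delta^t\|+\eta\|e^t\|$, and aggregation does not increase $\bar{\mathbb E}\|\Delta\|^2$. Thus $(\bar{\mathbb E}\|\Delta^t\|^2)^{1/2}\le(k+1)s\zeta$ throughout round $k$. The last term of (21) is then at most $2(k+1)s^2\zeta^2$.

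Use this estimate for $k<k_0:=1+\lfloor\sqrt{R/(s\zeta)}\rfloor$, and use (23) for $k\ge k_0$. By (24), the left side of (8) is at most
$$k_0(k_0+1)s^2\zeta^2+15Ks^2\zeta^2+\frac{4R^2}{3k_0^2}.$$
Since $k_0^2\ge R/(s\zeta)$ and $k_0(k_0+1)\le4+4R/(s\zeta)$, (8) follows. ∎

### 3) Proof of Lemma 2

Apply part 1 to the constant trajectory $w^*$. Now $G_k=0$, $g^t=0$ and $e^t=e:=\nabla F_i(w^*)$. Summing (23) gives
$$\sum_{k<K}C_k\le2R^2+30Ks^2\zeta^2.$$
Convexity gives $B_i(w^t)\le c^t$. Together with $F_i(w^\tau)\le F_i(w^t)$, this yields
$$B_i(w^\tau)\le c^t+\eta\sum_{l=t}^{\tau-1}\langle e,p^l\rangle.$$
Sum over $1\le t<\tau$, multiply by $\eta$, and use $\tau\ge2$ and (22). The result is
$$\tfrac s2O_{k+1}\le C_k+\zeta\Lambda_k\le4C_k+s^2\zeta^2.$$
Summing over $k$ proves (10). ∎

## Appendix C: Proof of Theorem 2

If $sK\rho\le R$, then $\|w_k-w^*\|\le2R$ for $k\le K$, so $\epsilon\le2\rho R=2\epsilon_0$. Here and in Appendix D, we may therefore assume that $\epsilon_0=R^2/(sK)$.

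Put $\psi(u)=\min\{\beta u^2,\rho u\}$ for $u\ge0$. Then
$$\psi(s\rho\sqrt x/n)=s\zeta^2(\Gamma(x)-1).\tag{25}$$
Each $\varphi_z$ is nonnegative, $2\rho$-Lipschitz and $\beta$-smooth. In particular $\|\nabla\varphi_z\|^2\le2\beta\varphi_z$, and so $\varphi_z(w')\le2\varphi_z(w)+\beta\|w-w'\|^2$. Combining this with the Lipschitz bound gives
$$\varphi_z(w')\le2\varphi_z(w)+2\psi(\|w-w'\|).\tag{26}$$

*First bound.* Fix a sample $z$ and a user $j$. If $z\notin S_j$, form $\pi'$ by exchanging $z$ with a uniformly random member of $S_j$. Otherwise put $\pi'=\pi$. By symmetry among the other samples, $\pi'$ is uniform among the splits that assign $z$ to $j$.

The exchange changes two local gradient fields, each by at most $2\rho/n$. By nonexpansiveness, the distance between the two global models grows by at most $4s\rho/D$ per round. Hence, for $k\le K$,
$$\|\hat w_{j,k}(\pi)-\hat w_{j,k}(\pi')\|\le m:=\frac{2s\rho}n+\frac{4Ks\rho}D.$$
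By (26),
$$\mathbb E\varphi_z(\hat w_{j,k})\le2\,\mathbb E[\varphi_z(\hat w_{j,k})\mid z\in S_j]+2\psi(m).$$
Average over $z$ and $j$. The conditional expectations average to $O_k$. By convexity, the left side averages to at least $\mathbb EF(w_k)-F(w^*)$. Lemma 2 and (25) give
$$\epsilon\lesssim\epsilon_0+s\zeta^2\,\Gamma\big((K/N)^2\big).\tag{27}$$

If $R>Ks\zeta$, then $Ks\zeta^2<\epsilon_0$, and (27) gives $\epsilon\lesssim\epsilon_0$. This proves both Theorems 2 and 3 in that case. Otherwise, Theorem 1 gives
$$\max_{k\le K}\mathbb E\|w_k-v_k\|^2\le25Ks^2\zeta^2,\qquad\frac1K\sum_{k=1}^Kr_k^2\le50s^2\zeta^2.\tag{28}$$

*Second bound.* Apply (26) to each sample, with $w'=w_k$ and with $w$ equal to its owner's upload. Since $u\mapsto\psi(\sqrt u)$ is concave and nondecreasing, Lemma 2 and (28) give
$$\epsilon\lesssim\epsilon_1+\psi(s\zeta)=\epsilon_0+s\zeta^2\,\Gamma(n).$$
The smaller of this bound and (27) is (11). ∎

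## Appendix D: Proof of Theorem 3

We use two published inequalities.

- *Contraction* [18]. Let $\varepsilon_l$ be independent uniform signs, and let $\chi_l$ be $M$-Lipschitz. For real functions $c,u_l$ on any set,
$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_l\varepsilon_l\chi_l(u_l(\theta))\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+M\sum_l\varepsilon_lu_l(\theta)\Big].$$
- *Concentration for permutations* [19]. Let $X=\sum_la_{l,\sigma(l)}$, where $a_{l,j}\in[0,1]$ and $\sigma$ is a uniform permutation. For $t>0$,
$$\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\Big(-\frac{t^2}{4\mathbb EX+2t}\Big).$$

Taking $t=(\mathbb EX+u)/2$ with $u>0$ in the second inequality gives
$$\mathbb P(\mathbb EX\ge2X+u)\le2e^{-u/20}.\tag{29}$$

**Lemma 3.** *Let $\ell_{zj}(\theta)=\chi_z(\langle A_{zj},\theta\rangle)$ be fixed functions, where $\|A_{zj}\|^2\le2$ and $\chi_z:\mathbb R\to[0,\infty)$ is $2\rho$-Lipschitz and $\beta$-smooth. Put*
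$$P(\theta)=\frac1{DN}\sum_{z,j}\ell_{zj}(\theta),\qquad Q(\theta)=\frac1D\sum_z\ell_{z,\pi(z)}(\theta).$$
*Let $\theta$ be any function of $\pi$, and let $\gamma_0>0$ be a constant with $\|\theta\|\le3D^2\gamma_0$. Then*
$$\mathbb EP(\theta)\le\mathbb EQ(\theta)+8\rho\sqrt{\mathbb E\|\theta\|^2/D},\tag{30}$$
$$\mathbb EP(\theta)\lesssim\mathbb EQ(\theta)+P(0)+\beta\gamma_0^2+\frac{\beta\log^2D}{D}\,\mathbb E\|\theta\|^2.\tag{31}$$

*Proof of (30):* Independently of $\pi$, choose $\lfloor D/2\rfloor$ disjoint ordered pairs of samples uniformly at random. For a pair $(z,z')$, put
$$X_{zz'}=\ell_{z,\pi(z')}+\ell_{z',\pi(z)}-\ell_{z,\pi(z)}-\ell_{z',\pi(z')}.$$
Given $\pi$, the expected sum over the pairs is $c_DD(P-Q)$, where $c_D=2\lfloor D/2\rfloor/(D-1)\ge1$.

Exchanging the owners within a pair preserves the law of $\pi$ and changes the sign of that pair's term. Hence, for $\omega>0$,
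$$c_DD\,\mathbb E(P-Q)(\theta)-\omega\mathbb E\|\theta\|^2\le\mathbb E\sup_{\theta'}\Big[\sum_{\rm pairs}\varepsilon_{zz'}X_{zz'}(\theta')-\omega\|\theta'\|^2\Big].$$
Split the right side into four suprema, each with penalty $\omega\|\theta'\|^2/4$. By contraction, each has expectation at most
$$\frac{4\rho^2}{\omega}\,\mathbb E\Big\|\sum_{\rm pairs}\varepsilon A\Big\|^2\le\frac{4\rho^2D}{\omega}.$$
Optimizing over $\omega$ proves (30).

*Proof of (31):* Put $m_{zj}=\sqrt{\ell_{zj}/\beta}$. Since $|\chi_z'|^2\le2\beta\chi_z$,
$$|m_{zj}(\theta)-m_{zj}(\theta')|\le|\langle A_{zj},\theta-\theta'\rangle|.$$
Define the counts
$$P_\gamma(\theta)=\tfrac1N\#\{(z,j):m_{zj}(\theta)>\gamma\},\qquad Q_\gamma(\theta)=\#\{z:m_{z,\pi(z)}(\theta)>\gamma\}.$$
For a fixed argument, $Q_\gamma$ is a permutation sum with mean $P_\gamma$.

Let $\gamma$ range over $\gamma_0,2\gamma_0,4\gamma_0,\dots$. Let $W_{\gamma,l}$ be the set of sums of $l$ vectors of the form $\pm\gamma A_{zj}/2$. It has at most $(2DN)^l\le D^{3l}$ elements. By (29) and a union bound, there is an absolute constant $C$ such that, with probability at least $1-D^{-4}$,
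$$P_{2\gamma}(\theta')\le2Q_{2\gamma}(\theta')+C(l+1)\log D\tag{32}$$
holds for all scales $\gamma\le5D^2\gamma_0$, all $l\ge0$, and all $\theta'\in W_{\gamma,l}$.

To approximate $\theta$ at scale $\gamma$, start from $\theta'=0$. While some $|\langle A_{zj},\theta-\theta'\rangle|$ exceeds $\gamma$, add $\pm\gamma A_{zj}/2$ to $\theta'$, with the sign of that inner product. Each step decreases $\|\theta-\theta'\|^2$ by at least $\gamma^2/2$. The process therefore stops after $l\le2\|\theta\|^2/\gamma^2$ steps.

On the event (32), each of the $O(\log D)$ scales with $\gamma<\sqrt2\|\theta\|$ thus satisfies
$$P_{3\gamma}(\theta)\le2Q_\gamma(\theta)+4C\|\theta\|^2\gamma^{-2}\log D.$$
For the other scales, $P_{3\gamma}(\theta)\le P_\gamma(0)$. Multiply by $\beta\gamma^2/D$ and sum over the scales. For every $m\ge0$,
$$\frac{m^2}{36}-\gamma_0^2\le\sum_\gamma\gamma^2\mathbf 1\{m>3\gamma\},\qquad\sum_\gamma\gamma^2\mathbf 1\{m>\gamma\}\le2m^2.$$
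This gives the bound (31), without expectations, on the event (32). Off that event, use
$$P(\theta)\le2P(0)+2\beta\|\theta\|^2\le2P(0)+18\beta D^4\gamma_0^2.$$
Taking expectations proves (31). ∎

We now prove Theorem 3. By Appendix C, we may assume that $N<K<D$ and that (28) holds. For each $k$, put
$$\theta_k=(w_k-v_k,\ \hat w_{1,k}-w_k,\ \dots,\ \hat w_{N,k}-w_k).$$
Let $A_{zj}$ have $a_z$ in the first block and in the block of user $j$, and zeros elsewhere. Since $v_k$ is deterministic, Assumption 2 gives $\varphi_z(\hat w_{j,k})=\ell_{zj}(\theta_k)$ for functions of the form required by Lemma 3. Moreover,
$$P(\theta_k)\ge F(w_k)-F(w^*),\qquad\mathbb EQ(\theta_k)=O_k,\qquad P(0)=F(v_k)-F(w^*).$$

By (28), the mean of $\mathbb E\|\theta_k\|^2$ over $k$ is at most $75Ks^2\zeta^2$. The Lipschitz bound gives $\|\theta_k\|^2\le4\rho^2s^2(K^2+N)$, so we may take $\gamma_0=\rho s/D$.

Average (30) and (31) over $k$, and use Lemma 2 and (24). Since $K/D=\kappa/n$, we obtain
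$$\epsilon\lesssim\epsilon_1+s\zeta^2\sqrt\kappa\qquad\text{and}\qquad\epsilon\lesssim\epsilon_1+s\zeta^2\,\frac{b\kappa}n\log^2D.$$
These two bounds give (12). ∎

## Appendix E: Proof of Theorem 4

It suffices to give one instance for each of the terms $\epsilon_0$, $s\zeta^2$ and $s\zeta^2(\Gamma(\kappa)-1)$, and to choose the largest.

We use the following fact twice. Suppose that labels $\sigma_z\in\{-1,0,1\}$ sum to zero, and that at least a third of them are nonzero. Then $\xi_i=\frac1n\sum_{z\in S_i}\sigma_z$ is symmetric, and $\mathbb E\xi_i^2\ge1/(6n)$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [20], so $\mathbb E\xi_i^4\le3/n^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\xi_i\ge1/(4\sqrt n)\big)\ge1/864.\tag{33}$$

### 1) The term $\epsilon_0$

Let all samples have the same one-dimensional Huber loss, with minimizer $0$, curvature $\beta$ and maximal slope $g=\min\{\rho,R/(2sK)\}$. Start at $R$. All iterates stay at or above $R/2$, and $R/2\ge g/\beta$ because $b\ge1$. Every gap is therefore at least $gR/4\gtrsim\epsilon_0$.

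### 2) The term $s\zeta^2$

Use $\lfloor D/2\rfloor$ labels of each sign, and label any remaining sample $0$. In one dimension, put $f_z(x)=H(x)-\rho\sigma_zx/2$. Here $H(0)=0$, and $H'(x)$ equals $x/s$ for $x\ge0$ and $x/(2s)$ for $x<0$, clipped to $[-\rho/2,\rho/2]$. These losses are $\beta$-smooth because $b\ge1$. We have $F=H$, and we start at $w_0=0$.

In the first round, each user moves monotonically towards the nearest point where $H'=\rho\xi_i/2$, so clipping has no effect. The upload is $s\rho\xi_i\vartheta_\pm/2$, according to the sign of $\xi_i$, where
$$\vartheta_+=\frac1\tau\sum_{t<\tau}\Big(1-\frac1\tau\Big)^t,\qquad\vartheta_-=\frac1\tau\sum_{t<\tau}\Big(1-\frac1{2\tau}\Big)^t.$$
The mean value theorem gives $\vartheta_--\vartheta_+\ge(\tau-1)/(4e\tau)\ge1/(8e)$. Since $\sum_i\xi_i=0$,
$$w_1=-\frac{s\rho}{4}(\vartheta_--\vartheta_+)\frac1N\sum_i|\xi_i|.$$
The map $w_k\mapsto w_{k+1}$ is nondecreasing, so $w_k\le w_1\le0$ for all $k\ge1$. By (33),
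$$\mathbb EF(w_k)\ge\frac{(\mathbb Ew_1)^2}{4s}\gtrsim s\zeta^2.$$

### 3) The term $s\zeta^2(\Gamma(\kappa)-1)$

This term is $O(s\zeta^2)$ unless $\kappa\ge1$, $b\kappa\ge n$, and $n$ exceeds a large absolute constant. Assume all three conditions, and use (18) with $\lambda^2=\kappa/n$.

*Local dynamics.* All private coordinates of user $i$'s samples keep a common value $y$. Put $u=\lambda x-y$ and $\mu_i=1+n_i\lambda^2$. One local step is
$$x\leftarrow x+\eta\rho\xi_i-\frac{\eta n_i\lambda}{n}h'(u),\qquad y\leftarrow y+\frac\eta nh'(u),$$
and hence
$$u\leftarrow u+\eta\lambda\rho\xi_i-\frac{\eta\mu_i}{n}h'(u).\tag{34}$$
Since $\alpha_i:=\eta\beta\mu_i/(2n)\le1$, this map is nondecreasing and $1$-Lipschitz in $u$. It is also nondecreasing in $\xi_i$. The total local change of $y$ in a round is
$$Y_i(u^0,\xi_i)=\frac\eta n\sum_{t<\tau}h'(u^t)=\frac{\lambda s\rho\xi_i+u^0-u^\tau}{\mu_i}.$$
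It follows that $Y_i(0,\cdot)$ is nondecreasing, that $Y_i(0,0)=0$, and that $Y_i$ is $(1/\mu_i)$-Lipschitz in $u^0$.

Suppose that $n_i\ge n/4$. Then
$$\kappa/4\le\mu_i\le2\kappa,\qquad\mu_i\ge\lambda\sqrt n,\qquad\tau\alpha_i\ge1/8.$$
For $0\le\xi\le1/(4\sqrt n)$, the equilibrium of (34) has $h'=n\lambda\rho\xi/\mu_i\le\rho/4$. Starting from $u^0=0$, the iterates thus stay in the quadratic part of $h$, and
$$Y_i(0,\xi)=\frac{\lambda s\rho\xi}{\mu_i}\cdot\frac1\tau\sum_{t<\tau}\big(1-(1-\alpha_i)^t\big)\gtrsim\frac{\lambda s\rho\xi}{\kappa}.\tag{35}$$
The last step holds because at least a third of the indices satisfy $t\ge\tau/2$.

*A pair of users.* Let $\mathcal A$ be the event that $\xi_1\ge1/(4\sqrt n)$, $\xi_2\le0$, and $n_1,n_2\ge n/4$.

Given $S_1$ with $\xi_1>0$, the remaining samples have a surplus of negative labels. Replacing that surplus by zeros makes $\xi_2$ symmetric and can only increase it. Hence $\xi_2\le0$ with conditional probability at least $1/2$. Chebyshev's inequality gives $\mathbb P(n_i<n/4)\le4/n$. By (33), $\mathbb P(\mathcal A)\gtrsim1$.

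Let $u_{i,k}$ and $y_{i,k}$ be the values at the global model $w_k$. Put $U_k=|u_{1,k}|+|u_{2,k}|$ and $\bar U=\frac1K\sum_{k=1}^KU_k$, and note that $U_0=0$. Aggregation gives
$$y_{i,k+1}=y_{i,k}+Y_i(u_{i,k},\xi_i)/N.$$
On $\mathcal A$, (35) and the properties of $Y_i$ therefore give, for an absolute constant $c>0$,
$$U_k\ge y_{1,k}-y_{2,k}\ge\frac1{N\kappa}\Big(ck\lambda s\zeta-4\sum_{l<k}U_l\Big).$$
Averaging over $k$ yields
$$\bar U\ge\frac K{N\kappa}\Big(\frac{c\lambda s\zeta}2-4\bar U\Big).$$
Since $K\ge N\kappa$, we conclude that $\bar U\ge c\lambda s\zeta/10$ on $\mathcal A$.

Finally, $F(w_k)=\frac1D\sum_in_ih(u_{i,k})$, where users with $n_i=0$ contribute zero, and $h(u)\ge\psi(|u|)/4$. Symmetry among the users, Jensen's inequality and (25) give
$$\epsilon\ge\tfrac14\,\mathbb E\big[\mathbf 1_{\mathcal A}\,h(\bar U/2)\big]\gtrsim\psi(\lambda s\zeta)=s\zeta^2(\Gamma(\kappa)-1).$$

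### 4) The final model

Parts 1 and 2 already apply to $w_K$. For the third term, keep $\lambda$ and the conditions of part 3. Let $x,y_z\in\mathbb R^D$, and let $\sigma_z$ be the $z$th unit vector minus $\mathbf 1/D$. Put
$$f_z=h(\|\lambda x-y_z\|)-\tfrac\rho4\langle\sigma_z,x\rangle,\qquad w_0=0.$$
Assumption 1 holds. For every split, the vectors $\bar\sigma_i=\frac1n\sum_{z\in S_i}\sigma_z$ sum to zero and have the same norm $\sqrt{(1-1/N)/n}$.

By induction, every global model has $x=0$ and $y_z=y^{(k)}\bar\sigma_i/\|\bar\sigma_i\|$ for $z\in S_i$, with one scalar $y^{(k)}$. Indeed, every user follows the same scalar dynamics (34) along its own direction, with $n_i=n$ and $\xi=\|\bar\sigma_i\|/4$. Thus
$$y^{(k+1)}=y^{(k)}+Y_1(-y^{(k)},\xi)/N.$$
This map is nondecreasing and $y^{(1)}\ge0$, so $y^{(k)}$ is nondecreasing. By (35), for an absolute constant $c>0$,
$$y^{(K)}\ge\frac K{N\kappa}\big(c\lambda s\zeta-y^{(K)}\big).$$
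Hence $y^{(K)}\gtrsim\lambda s\zeta$, and $F(w_K)=h(y^{(K)})\gtrsim\psi(\lambda s\zeta)$. ∎

## Appendix F: Proofs of Theorem 5 and Corollary 2

The pair (16) has $K^*\le\bar K/2$ and $K^*\tau^*\le\bar T/2$, so it satisfies (5). Every feasible pair has $K\le4K^*$ and $K\tau\le\bar T$.

Write $L=\beta R^2/T+J$, where
$$J=\frac{\rho^2}{\beta n}\Big(\tau+\min\Big\{\frac qn,\sqrt q\Big\}\Big),\qquad q=\min\Big\{\frac{\tau T}N,\ \tau^2n\Big\}.$$
For a feasible pair $(\tau,K)$, put $\tau'=\max\{2,K\tau/K^*\}$, which lies in $[2,\bar T/K^*]$. We claim that $L(\tau',K^*)\lesssim L(\tau,K)$.

If $\tau'=K\tau/K^*$, then $T$ is unchanged and $\tau'\le4\tau$, so $J$ grows by a factor of at most $16$. Otherwise $T$ increases, and
$$J(2,K^*)\le\frac{6\rho^2}{\beta n}\le3J(\tau,K).$$
This proves the claim, so we may fix $K=K^*$.

For fixed $K$, the first term of $L$ decreases in $\tau$, and $J$ increases. The value (15) solves
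$$\tau^2\max\Big\{1,\ \min\Big\{\frac{\tau\kappa}n,\sqrt\kappa\Big\}\Big\}=\tau_1^2,$$
so the two terms agree within a factor $2$ at $\tau_0$. The point of $[2,\bar T/K^*]$ nearest to $\tau_0$ therefore minimizes $L$ up to a constant factor. It is within a factor $4$ of $\tau^*$, which proves Theorem 5. ∎

In Corollary 2 we have $\tau_1\ge n$. Hence $\tau_0=\tau_1/\max\{1,\kappa^{1/4}\}\ge1$, and
$$L(\tau_0,K)\asymp\frac{\rho R\,\max\{1,\kappa^{1/4}\}}{\sqrt{nK}}\le\rho R.$$
For every $\tau\ge2$, Theorem 4 gives
$$\epsilon_{\rm lin}\gtrsim\min\{\rho R,L(\tau,K)\}\gtrsim L(\tau_0,K).$$
At $\tau=\max\{2,\lfloor\tau_0\rfloor\}$, the $\sqrt\kappa$ branch of (12) gives the matching upper bound. For $K\le N$ or $K\ge D$, (11) gives the same upper bound for general convex losses. ∎

## References

[1] Z. Yan, D. Li, Z. Zhang, and J. He, "Revisiting communication-efficient federated learning with balanced global and local updates," arXiv:2205.01470, 2022.

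[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, 2019.

[4] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[5] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[6] A. Khaled, K. Mishchenko, and P. Richtárik, "First analysis of local GD on heterogeneous data," arXiv:1909.04715, 2019.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

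[8] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," *COLT*, 2024.

[9] D. J. Foster, A. Sekhari, and K. Sridharan, "Uniform convergence of gradients for non-convex learning and optimization," *NeurIPS*, 2018.

[10] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[11] Y. Lei, T. Sun, and M. Liu, "Minibatch and local SGD: Algorithmic stability and linear speedup in generalization," arXiv:2310.01139, 2023.

[12] I. Amir, R. Livni, and N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," arXiv:2202.13328, 2022.

[13] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

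[14] H. Brézis, "Propriétés régularisantes de certains semi-groupes non linéaires," *Israel J. Math.*, vol. 9, 1971.

[15] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[16] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[17] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[18] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

[19] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, 2007.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
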